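# Almost-Global Consensus on Spheres Can Fail in Any Prescribed Finite Set of Dimensions and in No Other

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of agents that repeatedly normalize weighted sums of unit vectors can be run, with the same weights, in every ambient dimension $d\ge2$. We ask how the probability $p_d$ of reaching consensus from independent uniform initial states depends on $d$. For directed weights, Sidorenko and Thunberg found attracting full-rank rotations for $d=2,3$ and asked whether they exist for $d>3$. We show that they exist in every dimension $r\ge2$, on an open set of strictly positive matrices that achieve almost-global consensus in all dimensions other than $r$. In particular, a network can synchronize almost globally on the circle and fail to do so on the two-sphere.

Our main result determines every possible dependence on the dimension. Consider strongly connected graphs with any number of agents, under a diagonal-dominance bound. A sequence $(p_d)_{d\ge2}$ occurs if and only if its terms lie in $(0,1]$ and all but finitely many equal one. Every finite set of dimensions is the exact failure set of some network and of all its small perturbations.

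## 1 Introduction

In a consensus problem, agents try to reach a common state by communicating with their neighbors. For phases, headings and attitudes, the states lie on a compact manifold, and its geometry affects whether agreement is reached [5, 13]. For spheres, the relevant geometric parameter is the dimension.

We work with the algorithm of Thunberg and Sidorenko [16],

$$
x_i(k+1)=\frac{\sum_{j=1}^n a_{ij}x_j(k)}{\big\|\sum_{j=1}^n a_{ij}x_j(k)\big\|},\qquad x_i(k)\in\mathbb S^{d-1},\quad i=1,\dots,n. \tag{1}
$$

A nonnegative matrix $A=[a_{ij}]$ is called *admissible* if it satisfies the bound used in [15, 16],

$$
a_{ii}>\sqrt2\sum_{j\ne i}a_{ij},\qquad i=1,\dots,n. \tag{2}
$$

Let $p_d(A)$ be the probability that (1) converges to consensus when the initial states are independent and uniform on $\mathbb S^{d-1}$. Consensus is *almost global* in dimension $d$ if $p_d(A)=1$.

For symmetric weights, a higher dimension helps. A connected graph can have stable non-consensus fixed points on the circle, but these are all unstable for $d\ge3$, in continuous time [10] and in discrete time [16]. Raising the dimension also removes spurious optima from related optimization problems [3, 11].

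For directed weights, convergence from an open hemisphere is well understood [18], and simulations suggested that consensus is always almost global [14]. Sidorenko and Thunberg [15] disproved this by constructing attracting rotations for $d=2$ and $d=3$. They left open the existence of attracting full-rank rotations for $d>3$, as well as the stability of their example after embedding in a larger space. Their analysis is local and concerns one dimension at a time.

Here we fix the weights and determine what can happen in all dimensions simultaneously. There are two contributions.

- For every $r\ge2$, there is an open set of strictly positive admissible matrices with an attracting full-rank rotation in dimension $r$ and almost-global consensus in every other dimension. This answers the existence question of [15]. To our knowledge, it is also the first example in which raising the dimension destroys almost-global consensus. See Section 3.
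- The sequences $(p_d(A))_{d\ge2}$ of admissible strongly connected matrices are exactly the sequences in $(0,1]$ that are eventually equal to one. Thus the hemisphere argument already gives every restriction that holds for all such networks. See Section 4.

The constructions use auxiliary agents and weights of very different sizes. We do not estimate the number of agents.

## 2 Necessary conditions and persistence of the global dynamics

### 2.1 Notation and two necessary conditions

A configuration is a matrix $X$ with rows $x_i^\top$. The space $\mathcal M_{n,d}=(\mathbb S^{d-1})^n$ carries its normalized volume, and $\mathcal C$ is the consensus set. We write (1) as $X(k+1)=F_A(X(k))$, and put $\nu(z)=z/\|z\|$ and $P_e=I-ee^\top$.

The map $F_A$ commutes with the action $X\mapsto XQ^\top$ of $\mathrm O(d)$. The word *orbit* always refers to this action. A *relative equilibrium* satisfies $F_A(X)=XR^\top$ for some $R\in\mathrm{SO}(d)$.

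For admissible $A$, the differential of $F_A$ is invertible [16, Proposition 1]. Connectivity is not needed for this. Indeed, put $b_i=\sum_{j\ne i}a_{ij}$. Up to a common factor, the $i$-th diagonal block of the differential has singular values at least $(a_{ii}^2-b_i^2)^{1/2}>b_i$, and the other blocks in its row have total norm at most $b_i$. Hence $F_A$ is a covering map. Scaling the off-diagonal weights to zero shows that it has degree one, so it is a diffeomorphism.

The next proposition is the usual hemisphere argument; compare [10, 18].

**Proposition 1.** *If $A\in\mathbb R^{n\times n}$ is admissible and strongly connected, then $p_d(A)>0$ for all $d\ge2$, and $p_d(A)=1$ for all $d\ge n$.*

**Proof.** Suppose $\mu(X)=\min_i e^\top x_i>0$ for some unit vector $e$. Then $e^\top x_i(k+1)\ge\mu(X(k))$, and equality forces $x_j(k)=x_i(k+1)$ whenever $a_{ij}>0$. So $\mu$ is constant on the limit set. Start at a point of this set and trace a minimizing agent back from time $n$. Strong connectivity shows that the starting point lies in $\mathcal C$. Small spherical caps are invariant, so the trajectory converges to a single consensus point.

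The configurations contained in an open hemisphere form a nonempty open set. For $d\ge n$, almost every $X$ has independent rows and therefore belongs to this set. $\square$

**Remark 1.** For a strongly connected matrix, a non-consensus relative equilibrium becomes unstable when a dimension is added. Write $AX=SXR^\top$ with $S$ positive diagonal. To first order, the new coordinate evolves by $S^{-1}A$. The row sums of this irreducible matrix are at least one and are not all equal to one, so its Perron root exceeds one. This applies to the examples of [15].

### 2.2 Tame systems

A *system* is a $C^1$ diffeomorphism or a smooth vector field. A *chain set* is a nonempty compact invariant set that is internally chain transitive: any two of its points are joined, within the set, by pseudo-trajectories with arbitrarily small jumps. On a compact manifold, the union of the chain sets is the chain recurrent set. We use three standard facts [2, 4, 8].

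**(R1)** Limit sets of bounded trajectories are chain sets. If systems converge locally uniformly to a system, then Hausdorff limits of their chain sets are chain sets of the limit.

**(R2)** Let $V$ be continuous on a chain set $\mathcal K$, and let $\mathcal Z\subset\mathcal K$ be closed and invariant with $V(\mathcal Z)$ finite. If $V$ is constant along trajectories in $\mathcal Z$ and strictly increasing along the others, then $\mathcal K=\mathcal Z$ and $V$ is constant on $\mathcal K$.

**(R3)** On a compact manifold, a map and its iterates have the same chain recurrent set. So do a flow and its time-one map.

A compact invariant submanifold $\Gamma$ is *normally hyperbolic* if the tangent bundle along it splits invariantly as $T\Gamma\oplus E^s\oplus E^u$, with exponential contraction on $E^s$ and expansion on $E^u$ that dominate the rates on $T\Gamma$. It is *attracting* if $E^u=0$. The persistence theorem [6], [7, Theorem 4.1] gives the following.

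**(H)** There is a neighborhood $U$ of $\Gamma$ such that, for every sufficiently $C^1$-close system, the complete trajectories in $U$ form a normally hyperbolic manifold. This *continuation* is $C^1$-close to $\Gamma$ and has the same unstable dimension. The forward trajectories that stay near it fill a $C^1$ local stable manifold of codimension $\dim E^u$. That manifold is a union of stable fibers, which depend continuously on the base point and the system. A trajectory in a fiber is exponentially asymptotic to that of the base point.

We call a system *tame* if its chain sets lie in a finite disjoint union of compact normally hyperbolic manifolds, called its *pieces*. The next two lemmas are proved in Appendix A. The second is a global version of the slow-manifold reduction for maps; see [9] for the local theory.

**Lemma 1.** *(a) Suppose that systems converge to a tame system, in $C^1$ on compact sets, and that all their chain sets lie in one compact set. Then all but finitely many are tame, with the continuations as pieces. A piece that remains invariant is its own continuation. For equivariant systems, the continuation of an orbit is an orbit with the same stabilizers.*

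*(b) For a tame system on a compact manifold, almost every trajectory approaches an attracting piece. The volumes of the basins of these pieces are continuous under $C^1$ perturbations.*

**Lemma 2.** *Let diffeomorphisms $F_j$ of $\mathcal M_{n,d}$ converge in $C^1$ to a tame diffeomorphism $F$. Let $\Sigma=\iota(\mathcal M_{m,d})$ be an attracting piece of fixed points, where $\iota$ is an embedding. Suppose that $\pi=\iota^{-1}\circ\lim_kF^k$ carries the volume on the basin of $\Sigma$ to $\beta$ times the volume on $\mathcal M_{m,d}$. Suppose also that the continuations of $\Sigma$ have parametrizations $\iota_j\to\iota$ in $C^1$ such that*

$$
h_j^{-1}\big(\iota_j^{-1}F_j\iota_j-\mathrm{id}\big)\to f\quad\text{in }C^1,\qquad 0<h_j\to0,
$$

*where $f$ is a tame vector field.*

*Then $F_j$ is tame for large $j$. Its pieces are the continuations of the pieces of $F$ other than $\Sigma$, together with the images under $\iota_j$ of continuations of the pieces of $f$. Unstable dimensions are preserved. For an attracting piece of $f$, the volume of the corresponding basin of $F_j$ tends to $\beta$ times the volume of its basin under $f$.*

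### 2.3 Realizing vector fields with fast agents

Eliminating fast variables is a known way to realize prescribed slow dynamics; see, for example, [17]. We need a version that controls almost all initial states and uses the same weights in different dimensions.

Fix *core states* $x_1,\dots,x_N$. A *circuit* is a finite list of *gates*

$$
u_\alpha=\nu(z_\alpha),\qquad z_\alpha=\hat u_\alpha+\hat y_\alpha .
$$

The *parent* $\hat u_\alpha$ is a core state or an earlier gate. The term $\hat y_\alpha$ is a combination of core states and earlier gates with constant nonnegative coefficients whose sum is less than one. Thus $0<\|z_\alpha\|<2$, whichever unit vectors are substituted.

A *signal* is any combination of core states and gates with constant nonnegative coefficients. By induction, each signal has the form

$$
y(X)=X^\top c(XX^\top) \tag{3}
$$

with a smooth vector function $c\ge0$. A *circuit field* is a vector field $\dot x_i=P_{x_i}y_i(X)$, where the $y_i$ are signals. It is defined in every dimension.

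Given a circuit field, introduce one agent for each core state and each gate. Let $A(h)$ be the weight matrix of the update

$$
x_i\mapsto\nu(x_i+hy_i),\qquad u_\alpha\mapsto\nu(3u_\alpha+z_\alpha), \tag{4}
$$

where $y_i$ and $z_\alpha$ are now formed from the current agent states. Since $3>2\sqrt2$, this matrix is admissible for small $h\ge0$.

**Proposition 2.** *If a circuit field $f$ is tame in dimension $d$, then so is $F_{A(h)}$ for small $h>0$. Its attracting pieces are graphs over continuations of the attracting pieces of $f$, and the basin volumes converge to those of $f$ as $h\to0$. The same holds if the coefficients are perturbed by amounts tending to zero with $h$.*

**Proof.** Let $h=0$ and let $\mathcal K$ be a chain set. The core states do not move. Suppose that the gate agents preceding $\alpha$ do not move on $\mathcal K$. Then $z_\alpha$ is constant along trajectories in $\mathcal K$, and $u_\alpha^\top\nu(z_\alpha)$ strictly increases unless it equals $\pm1$. By (R2), $u_\alpha=\pm\nu(z_\alpha)$ on $\mathcal K$, with a fixed sign.

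By induction, $\mathcal K$ lies in one of finitely many disjoint graphs over $\mathcal M_{N,d}$, indexed by these signs. Each graph consists of fixed points. The Jacobian there is block triangular, with normal multipliers $3/(3\pm\|z_\alpha\|)$. So $F_{A(0)}$ is tame, and its only attracting piece is the graph $\Sigma_+$ with all signs positive.

The continuation of $\Sigma_+$ is an equivariant graph that converges to $\Sigma_+$ in $C^1$. By (4), the induced core map is $X\mapsto X+hf(X)+o(h)$ in $C^1$. The limit map of $F_{A(0)}$ preserves the core states, so Lemma 2 applies with $\beta=1$. $\square$

If $\mathcal C$ is a piece of $f$, the corresponding piece of $F_{A(h)}$ is the full consensus set, because that set lies in $\Sigma_+$ and is invariant for every $h$. The same reasoning applies to blockwise consensus in a product of circuit fields.

## 3 Non-consensus in a single dimension

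**Theorem 1.** *For every $r\ge2$, there are $n$ and a nonempty open set of strictly positive admissible matrices $A\in\mathbb R^{n\times n}$ with the following properties.*

*(a) $p_d(A)=1$ for every $d\ge2$ with $d\ne r$.*

*(b) For $d=r$, there is a rank-$r$ relative equilibrium with $R\ne I$ whose orbit is exponentially attracting, with asymptotic phase. Almost every trajectory approaches this orbit or consensus.*

The theorem follows from a statement about circuit fields. For a vector field $f$, let $p_d(f)$ be the volume of the basin of $\mathcal C$.

**Proposition 3.** *For every $r\ge2$, there are circuit fields $f_\varepsilon$, $0<\varepsilon\le\varepsilon_0$, that are tame in every dimension $d\ge2$, with orbits as pieces. The attracting pieces are $\mathcal C$ and, exactly when $d=r$, one orbit of rank $r$. Moreover, $p_r(f_\varepsilon)\to1$ as $\varepsilon\to0$. On each compact interval of $\varepsilon$, the fields come from one circuit with continuously varying coefficients.*

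We start from a gradient field that synchronizes almost globally in every dimension and has a saddle of rank $r$. We then add a small feedback whose derivative is significant at this saddle and negligible at every other critical point. The construction is given below. Appendix B proves Lemmas 3–6 and completes the proof of Proposition 3.

### 3.1 A symmetric core

For a symmetric $N\times N$ matrix $W$, let $f_0$ be the field $\dot x_i=P_{x_i}\sum_jW_{ij}x_j$. It is the gradient of $\phi(X)=\frac12\operatorname{tr}X^\top WX$. At a critical point,

$$
LX=0,\qquad L=W-\operatorname{diag}(s_i),\qquad s_i=\sum_jW_{ij}x_i^\top x_j,
$$

and the Hessian is the form $\operatorname{tr}Y^\top LY$ on tangent matrices $Y$. Let $\Lambda$ be the Hessian operator on the normal space of the orbit. The orbit is *nondegenerate* if $\Lambda$ is invertible.

**Lemma 3.** *Let $N\ge2$. For almost every symmetric $W$ with $|W_{ij}-1|<1/N$, the following holds for every $d\ge2$. There are finitely many critical orbits, all nondegenerate, and only $\mathcal C$ is attracting. At every other critical point, $L$ has an eigenvalue $\rho>0$ with an eigenvector $v>0$, and $X^\top v=0$.*

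*If $N=r(r+1)$, such a matrix can be chosen to have a critical point $X_\star$ of rank $r$.*

By (R2), $f_0$ is then tame. Fix $N=r(r+1)$, $W$ and $X_\star$, and let $L,\rho,v$ refer to $X_\star$. For $d\ge r$, place the rows of $X_\star$ in $E=\mathbb R^r\subset\mathbb R^d$. The normal space at $X_\star$ is $\mathcal N_E\oplus\mathcal N_\perp$, where $\mathcal N_E$ is the normal space in dimension $r$ and

$$
\mathcal N_\perp=\{Z\in\mathbb R^{N\times(d-r)}:X_\star^\top Z=0\}.
$$

On $\mathcal N_\perp$ we have $\Lambda Z=LZ$. Choose an orthonormal eigenbasis $\Xi_\ell$ of $\Lambda$ in $\mathcal N_E$, with eigenvalues $\lambda_\ell\ne0$. We write normal vectors as $\eta=(\xi,Z)$, where $\xi=\sum_\ell\xi_\ell\Xi_\ell$.

### 3.2 Feedback near one critical orbit

In this subsection, $x_1$ is the only core state used as a parent. All choices are made for $d=N$ and restricted to smaller dimensions. The vectors $e_1,e_2$ are the first two standard basis vectors.

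*Measuring the deviation.*

**Lemma 4.** *For each $\ell$, there are gates $u_\ell,b_\ell$ and a vector $c_\ell\ge0$ such that*

$$
u_\ell(X_\star)=-b_\ell(X_\star)=e_1,\qquad D(u_\ell+b_\ell)(X_\star)[\eta]=\xi_\ell e_2+Z^\top c_\ell. \tag{5}
$$

*The pair $(u_\ell,b_\ell)$ is a $C^1$ limit of pairs of gates that are antipodal at $X_\star$ and at no critical point outside its orbit.*

*Amplifying the deviation.* For $0<\varepsilon\le1$, write $1/\varepsilon=2^T/(1-\kappa)$ with an integer $T\ge0$ and $0\le\kappa<1/2$. Given gates $u,b$, define

$$
w_0=\nu(u+\kappa b),\qquad w_{j+1}=\nu(w_j+\tfrac12b),\qquad w^\varepsilon=w_T. \tag{6}
$$

Let $\mathcal E_X(\eta)$ be the row-wise normalization of $X+\eta$.

**Lemma 5.** *There is an odd analytic diffeomorphism $\Theta:\mathbb R\to(-\pi,\pi)$ such that $g(s)=\sin\Theta(s)/s$ is positive, $g(0)=1$, $g'<0$ on $(0,\infty)$, and $g(\infty)=0$, and such that the following holds as $\varepsilon\to0$.*

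*(a) If $u(X)\ne-b(X)$, then $w^\varepsilon\to b$ in $C^1$ near $X$.*

*(b) If $u(X)=-b(X)=e$ and $C=D(u+b)(X)$, then, in $C^1$ on bounded sets,*

$$
w^\varepsilon(\mathcal E_X(\varepsilon\eta))\to\sigma_e(C\eta),\qquad \sigma_e(z)=\cos\Theta(\|z\|)\,e+g(\|z\|)\,z.
$$

*Acting on the core.* We allow a circuit to have an additional unit input $w$, which is not used as a parent.

**Lemma 6.** *For every linear map $B:E\to E$ and all sufficiently large $\gamma>0$, the map $w\mapsto(B\oplus\gamma I_{E^\perp})w$ on the unit sphere is a $C^1$ limit of maps $y(X_\star,\cdot)$, where $y(X,w)$ is a signal.*

Thus nonnegative weights can produce negative feedback within $E$, while the feedback perpendicular to $E$ stays positive.

Fix $K>\max_\ell|\lambda_\ell|$ and a sufficiently large $\gamma$. Let $\Xi_{\ell i}\in E$ be the transposed $i$-th row of $\Xi_\ell$, and let $w_\perp$ be the component of $w$ in $E^\perp$. Choose signals $y_{\ell i}$ such that $y_{\ell i}(X_\star,w)$ approximates

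$$
-K(e_2^\top w)\,\Xi_{\ell i}+\gamma v_iw_\perp. \tag{7}
$$

Let $w_\ell^\varepsilon$ be the output of (6) for one of the approximating pairs in Lemma 4. Both approximations are fixed before $\varepsilon$ is chosen. The field $f_\varepsilon$ is

$$
\dot x_i=P_{x_i}\Big(\sum_jW_{ij}x_j+\varepsilon\sum_\ell y_{\ell i}\big(X,w^\varepsilon_\ell(X)\big)\Big). \tag{8}
$$

### 3.3 The rescaled dynamics

Substitute $X=\mathcal E_{X_\star}(\varepsilon\eta)$ in (8), keep the normal component, and let $\varepsilon\to0$. With the exact expressions (5) and (7), the limit is

$$
\dot\xi_\ell=(\lambda_\ell-Kg_\ell)\xi_\ell,\qquad \dot Z=LZ+\gamma v\sum_\ell g_\ell\,c_\ell^\top Z, \tag{9}
$$

where $g_\ell=g\big((\xi_\ell^2+\|Z^\top c_\ell\|^2)^{1/2}\big)>0$.

Consider a solution that is bounded for all positive and negative times. The part $Z'$ of $Z$ with columns perpendicular to $v$ satisfies $\dot Z'=LZ'$. Since $L$ is symmetric and invertible on $\mathcal N_\perp$, we get $Z'=0$. Hence $Z=vz^\top$, and

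$$
\dot z=\Big(\rho+\gamma\sum_\ell g_\ell\,c_\ell^\top v\Big)z.
$$

The coefficient is at least $\rho>0$, so $Z=0$.

On $Z=0$, system (9) is a product of scalar equations and hence a gradient system. The $\ell$-th equation has the zero $0$, with derivative $\lambda_\ell-K<0$. If $\lambda_\ell<0$, there is no other zero. If $\lambda_\ell>0$, there are exactly two more, $\pm t_\ell$, where $g(t_\ell)=\lambda_\ell/K$. The derivative at these is $-Kt_\ell g'(t_\ell)>0$.

At each equilibrium, the linearization is block diagonal in $(\xi,Z)$. The $Z$-block is $L+vc^\top$ for some $c\ge0$. It has the eigenvector $v$, with eigenvalue $\rho+c^\top v>0$, and it agrees with $L$ modulo $v$.

Therefore (9) has finitely many equilibria, all hyperbolic. For $d=r$, exactly one is attracting. For $d>r$, none is. For $d<r$, the configuration $X_\star$ does not exist.

### 3.4 An open set of strictly positive weights

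**Proof of Theorem 1.** Apply Proposition 2 to $f_{\varepsilon_0}$. The circuit fixes the number $n>r$ of agents, and one small $h$ works for all $2\le d<n$. By Lemma 1, all matrices near $A(h)$ are tame in these dimensions. Their attracting pieces are $\mathcal C$ and, for $d=r$, one orbit of rank $r$. Choose a strictly positive admissible $A$ in this neighborhood. Lemma 1(b) covers $d<n$, and Proposition 1 covers $d\ge n$.

For $X$ in the additional orbit, $AX=SXR^\top$ with $S$ positive diagonal. The core has rank $r$ and moves little in one step, so $R$ is close to $I$ and lies in $\mathrm{SO}(r)$. If $R=I$, replace $A$ by

$$
A'=A+SX(Q^\top-I)(X^\top X)^{-1}X^\top,
$$

where $Q\ne I$ is a rotation close to $I$. Then $A'X=SXQ^\top$. The orbit remains invariant, so it is its own continuation, and it now contains no fixed point. This property persists near $A'$. Exponential attraction and asymptotic phase follow from (H). $\square$

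## 4 Prescribed probabilities in all dimensions

**Theorem 2.** *A sequence $(q_d)_{d\ge2}$ equals $(p_d(A))_{d\ge2}$ for an admissible strongly connected matrix $A$ of some size if and only if $0<q_d\le1$ for all $d$ and $q_d=1$ for all but finitely many $d$.*

*The matrix can be chosen strictly positive, with a neighborhood on which every $p_d$ is continuous and the set $\{d:p_d<1\}$ is constant.*

**Proof.** Necessity is Proposition 1. For sufficiency, let $D=\{r:q_r<1\}$. If $D$ is empty, any strictly positive admissible $2\times2$ matrix works. Otherwise, we couple many copies of the fields $f^r_\varepsilon$ from Proposition 3, for $r\in D$.

*Independent copies.* Fix $\varepsilon_r^+$ in the permitted range. Since $p_r(f^r_{\varepsilon_r^+})<1$ and $p_r(f^r_\varepsilon)\to1$, we can choose first $m_r\ge2$ and then $\varepsilon_r^-<\varepsilon_r^+$ such that

$$
p_r\big(f^r_{\varepsilon_r^+}\big)^{m_r}<q_r<p_r\big(f^r_{\varepsilon_r^-}\big)^{m_r}. \tag{10}
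$$

For $\boldsymbol\varepsilon$ in the box $\mathcal Q=\prod_{r\in D}[\varepsilon_r^-,\varepsilon_r^+]$, take the product of $m_r$ copies of $f^r_{\varepsilon_r}$ for each $r\in D$. This is a circuit field with $m=\sum_rm_r$ independent blocks. Its coefficients are continuous on $\mathcal Q$, and its total number $n$ of core states and gates is fixed.

The derivative of an equivariant flow along an invariant orbit is bounded for all times. Products of our pieces are therefore normally hyperbolic, and the product field is tame in every dimension. The set on which each block is in consensus is an attracting piece. For $d\notin D$, it is the only one. For $d\in D$, its basin has volume $p_d(f^d_{\varepsilon_d})^{m_d}$.

Apply Proposition 2. By compactness, one small $h$ works for all $\boldsymbol\varepsilon\in\mathcal Q$ and $2\le d<n$. We obtain block-diagonal matrices $A_0(\boldsymbol\varepsilon)$ with tame dynamics. The blockwise consensus set $\Sigma\cong\mathcal M_{m,d}$ is an attracting piece of fixed points, and it is the only attracting piece for $d\notin D$. Let $\beta_d(\boldsymbol\varepsilon)$ be the volume of its basin. By (10), for small $h$ the function $\beta_r-q_r$ is positive on the face $\varepsilon_r=\varepsilon_r^-$ and negative on the opposite face.

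*Coupling the copies.* Scale the rows of $A_0$ to sum to one, which does not change the dynamics. Let $\widetilde W$ be an $m\times m$ matrix from the first part of Lemma 3. For an agent $i$ in block $\mu$ and an agent $j$ in block $\mu'$, put $B_{ij}=\widetilde W_{\mu\mu'}/n_{\mu'}$, where $n_{\mu'}$ is the size of block $\mu'$. For small $\delta>0$, the matrix

$$
A(\boldsymbol\varepsilon)=A_0(\boldsymbol\varepsilon)+\delta B
$$

is strictly positive and admissible. It leaves $\Sigma$ invariant and acts there by

$$
z_\mu\mapsto\nu\Big(z_\mu+\delta\sum_{\mu'}\widetilde W_{\mu\mu'}z_{\mu'}\Big).
$$

The limiting field is the gradient field of $\widetilde W$, whose only attracting piece is consensus.

The map $F_{A_0}$ commutes with independent rotations of the blocks. Its limit map therefore carries the volume on the basin of $\Sigma$ to $\beta_d$ times the volume on $\mathcal M_{m,d}$. Lemma 2 now applies along every convergent sequence in $\mathcal Q$ as $\delta\to0$. Hence, for small $\delta$, every $F_{A(\boldsymbol\varepsilon)}$ is tame for $2\le d<n$, and $p_d(A(\boldsymbol\varepsilon))$ is uniformly close to $\beta_d(\boldsymbol\varepsilon)$. If $d\notin D$, consensus is the only attracting piece, so $p_d=1$ exactly. Proposition 1 gives $p_d=1$ for $d\ge n$.

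*Exact values.* By Lemma 1(b), the functions $p_r(A(\boldsymbol\varepsilon))-q_r$, $r\in D$, are continuous on $\mathcal Q$. For small $\delta$, the $r$-th function has opposite signs on the two faces $\varepsilon_r=\varepsilon_r^\pm$. The Poincaré–Miranda theorem gives a common zero.

The statement about nearby matrices follows from Lemma 1 for $d<n$ and from Proposition 1 for $d\ge n$. $\square$

*Example 1.* Take $q_3=10^{-6}$ and $q_d=1$ otherwise. The resulting network reaches consensus almost surely on the circle and on every sphere $\mathbb S^k$ with $k\ge3$. On $\mathbb S^2$, it does so with probability exactly $10^{-6}$.

*Example 2.* There is an open set of strictly positive matrices for which almost-global consensus fails precisely when $d$ is a prime below $100$.

## 5 Conclusions

An admissible strongly connected network has a positive probability of consensus in every dimension, and probability one in all sufficiently large dimensions. We showed that these are the only restrictions when the number of agents is free. In particular, almost-global consensus in one dimension does not imply it in any other given dimension, higher or lower. Attracting full-rank rotations exist in every dimension and can be the only obstruction to almost-global consensus.

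The proofs choose their small parameters by compactness. It remains open how many agents are needed for a given failure set, even for the set $\{3\}$.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose small disjoint neighborhoods of the pieces, as in (H). By (R1) and compactness in the Hausdorff metric, they contain all chain sets of all but finitely many systems in the sequence. Since the pieces are invariant under the limit system, a trajectory contained in these neighborhoods cannot pass from one to another. By (H), the chain sets lie in the continuations.

A continuation is a graph over the original piece in a tubular neighborhood. If the piece remains invariant, it is contained in this graph and so equals it. For equivariant systems, choose the neighborhood to be $\mathrm O(d)$-invariant. The continuation is then invariant under the group, so it is the graph of an equivariant section. This proves (a).

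By (R1), each trajectory on a compact manifold approaches one piece. If that piece is not attracting, the trajectory lies in its local stable manifold at some integer time. Such trajectories start in a countable union of submanifolds of positive codimension. The basins of the attracting pieces therefore have total volume one.

A compact subset of one of these basins enters a small trapping neighborhood in bounded time. It thus lies in the basin of the continuation for all sufficiently close systems. Each basin volume is consequently lower semicontinuous. Their sum is constant, so each is continuous. $\square$

*Proof of Lemma 2.* Put $R_j=\iota_j^{-1}F_j\iota_j$ and $k_j=\lfloor1/h_j\rfloor$. Convergence of Euler's method, applied to $f$ and its variational equation, shows that $R_j^{k_j}$ tends in $C^1$ to the time-one map of $f$. By (R3) and Lemma 1, $R_j^{k_j}$ is tame, with continuations $\Gamma_j$ of the pieces $\Gamma$ of $f$.

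The sets $R_j^{\pm1}(\Gamma_j)$ are invariant under $R_j^{k_j}$ and close to $\Gamma$, so (H) places them in $\Gamma_j$. Thus $R_j$ is tame with the same pieces.

By Lemma 1, each chain set of $F_j$ lies in the continuation $\Sigma_j$ of $\Sigma$ or in that of another piece. In the first case, it corresponds to a chain set of $R_j$. The contraction normal to $\Sigma_j$ dominates all rates within $\Sigma_j$. Hence $\iota_j(\Gamma_j)$ is normally hyperbolic for $F_j$, with the unstable dimension of $\Gamma$.

Now let $\Gamma$ be attracting, and let $\pi(X)$ lie in its basin. A fixed compact neighborhood $U$ of $\pi(X)$ lies in the $R_j$-basin of $\Gamma_j$ for large $j$. For a fixed large $k$ and all large $j$, the point $F_j^k(X)$ is close to $\iota(\pi(X))$. By (H), it lies in the stable fiber of a point of $\iota_j(U)$. So $X$ is in the basin of $\iota_j(\Gamma_j)$.

Fatou's lemma gives the claimed limit as a lower bound. The lower bounds for all attracting pieces of $F_j$ sum to one, so they are limits. $\square$

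## B Proof of Proposition 3

### B.1 The symmetric core: proof of Lemma 3

*Instability.* At a critical point, $L$ has positive off-diagonal entries. Its largest eigenvalue $\rho$ is simple and has an eigenvector $v>0$. Since $LX=0$, we have $\rho\ge0$. If $\rho=0$, all columns of $X$ are multiples of $v$, and $X\in\mathcal C$. Otherwise $\rho>0$ and $X^\top v=0$.

Suppose the Hessian is negative semidefinite. Tangent matrices with one nonzero row give $L_{ii}\le0$, that is, $\sum_{j\ne i}W_{ij}x_i^\top x_j\ge0$. Consequently,

$$
x_i^\top\sum_jx_j\ge1-\frac{N-1}{N}>0\qquad\text{for all }i.
$$

This is incompatible with $X^\top v=0$, so $X\in\mathcal C$. At consensus, $-L$ is the Laplacian of a connected graph, and $\Lambda$ is negative definite.

*Nondegeneracy.* We use a dimension count of the kind familiar from semidefinite programming [1, 3]. Since $L\ne0$, a critical point has rank $k<N$. Consider the pairs $(X,L)$ with $X\in\mathcal M_{N,k}$ of rank $k$, $L$ symmetric, and $LX=0$. They form a vector bundle of total dimension

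$$
N(k-1)+\binom{N-k+1}{2}=\binom N2+\binom k2 .
$$

Let $\Phi$ send $(X,L)$ to the off-diagonal part of $L$. The preimage of the off-diagonal part of $W$ consists of its critical points of rank $k$.

The kernel of $D\Phi$ consists of the pairs $(Y,\Delta)$ with $Y$ tangent, $\Delta$ diagonal, and $LY+\Delta X=0$. It is therefore isomorphic to the kernel of the Hessian. At a regular value, it has dimension $\binom k2$, which is the dimension of the orbit. By Sard's theorem, for almost every $W$ these orbits are nondegenerate in dimension $k$.

The map $\Phi$ also descends to the quotient by the free action of $\mathrm O(k)$, a manifold of dimension $\binom N2$. The pairs with $\operatorname{rank}L<N-k$ form a null set there, so their image is null. Thus, for almost every $W$, the kernel of $L$ equals the column space of $X$.

In dimension $d>k$, the Hessian acts by $L$ on each additional column, and the column space of $X$ corresponds to rotations. The orbit is therefore nondegenerate in every dimension. Nondegenerate critical orbits are isolated, so by compactness there are finitely many.

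*A critical point of rank $r$.* Choose unit vectors $z_j\in\mathbb R^r$ such that the matrices $z_jz_j^\top$ form a basis of the symmetric matrices. Let $X_0$ have the $N=r(r+1)$ rows $\pm z_j^\top$, and let $\Pi$ be the orthogonal projection onto its column space. For $W=\mathbf1\mathbf1^\top+\tau\Pi$, we have $WX_0=\tau X_0$. So $X_0$ is critical, with Hessian

$$
\|Y^\top\mathbf1\|^2-\tau\|(I-\Pi)Y\|_F^2 .
$$

If $(I-\Pi)Y=0$, then $Y=X_0B$, and tangency forces $B$ to be skew-symmetric. The form $\|(I-\Pi)Y\|_F^2$ is thus positive definite on the normal space in dimension $r$, and $\det\Lambda$ is a nonzero polynomial in $\tau$. Choose a small $\tau$ that is not a root. By the implicit function theorem modulo $\mathrm O(r)$, every nearby symmetric matrix has a critical point of rank $r$. Almost all of these matrices have the preceding properties. $\square$

### B.2 Linear maps from nonnegative weights: proofs of Lemmas 4 and 6

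*Gates with prescribed values.* The rows of $X_\star$ span $E$, and $X_\star^\top v=0$ with $v>0$. Hence the vectors $X_\star^\top c$ with $c\ge0$ and $\mathbf1^\top c<1$ cover a neighborhood of zero in $E$. Starting from $x_1$, successive gates can therefore follow any path on the unit sphere of $E$ in small steps. This sphere is connected because $r\ge2$. So for each unit $e\in E$ there is a gate $\omega_e$ with $\omega_e(X_\star)=e$.

*Products of projections.* Let $\mathcal P$ be the convex cone generated by products of the matrices $P_e$, for unit $e\in E$. We claim that

$$
B\oplus\gamma I_{E^\perp}\in\mathcal P\quad\text{for every linear }B:E\to E\text{ and all large }\gamma. \tag{11}
$$

Let $e,t\in E$ be orthonormal. Let $e'$ and $e''$ be obtained by rotating $e$ through $\pi/3$ and $2\pi/3$ in their plane. The product $P_eP_{e''}P_{e'}P_e$ annihilates $e$, sends $t$ to $-t/8$, and fixes the orthogonal complement of the plane. Multiplying these products over an orthonormal basis $t$ of $E\cap e^\perp$ gives $-P_e/8$ on $E$.

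The restriction of $\mathcal P$ to $E$ thus contains $\pm P_e$ and is an algebra. Summing $P_e$ over an orthonormal basis gives $(r-1)I_E$. The algebra therefore contains every $ee^\top$, and hence every linear map of $E$.

Finally, the product of the $P_e$ over an orthonormal basis of $E$ is $0\oplus I_{E^\perp}$. This is the cancellation used in [15, Theorem 1]. Adding multiples of this product proves (11).

*Proof of Lemma 6.* The $C^1$ closure of the maps $y(X_\star,\cdot)$ is a convex cone containing $w\mapsto w$. For any signal $y$ and small $\theta>0$, the expression

$$
\theta^{-1}\big(\nu(\omega_e+\theta y)+\omega_{-e}\big)
$$

is a signal. At $X_\star$, it converges in $C^1$ to $P_ey(X_\star,\cdot)$ as $\theta\to0$. The cone is thus invariant under multiplication by $\mathcal P$, and (11) applies. $\square$

*Proof of Lemma 4.* Call a signal *null* if it vanishes at $X_\star$. The derivatives of null signals at $X_\star$, restricted to $\mathcal N_E$, form a convex cone $\mathcal D$ of linear maps from $\mathcal N_E$ to $E$. We first show that it contains all such maps.

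For a null signal $y$, start from $\omega_e$ and apply $u\mapsto\nu(u+y/k)$ exactly $k$ times, where $k$ exceeds the sum of the coefficients of $y$. The resulting gate $\omega_e[y]$ has value $e$ and derivative $D\omega_e+P_eDy$ at $X_\star$. The null signals

$$
\theta^{-1}\big(\omega_e[\theta y]+\omega_{-e}\big)
$$

therefore have derivatives tending to $P_eDy$ as $\theta\to\infty$. By (11), the closure of $\mathcal D$ is invariant under left multiplication by every linear map of $E$. It is thus the space of all maps that vanish on the common kernel of $\mathcal D$.

That kernel is zero. Indeed, $X^\top c$ is a null signal for every nonnegative $c\in\ker X_\star^\top$, and these vectors span $\ker X_\star^\top$ because $v>0$. If $\xi^\top c=0$ for all of them, the columns of $\xi$ lie in the column space of $X_\star$. Then $L\xi=0$, so $\Lambda\xi=0$ and $\xi=0$. Hence $\mathcal D$ is dense, and a dense convex set in a finite-dimensional space is the whole space.

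Choose a null signal $y$ with

$$
Dy[\xi]=\xi_\ell e_2-D(\omega_{e_1}+\omega_{-e_1})[\xi].
$$

The right-hand side lies in $E\cap e_1^\perp$. So $u_\ell=\omega_{e_1}[y]$ and $b_\ell=\omega_{-e_1}$ satisfy (5) on $\mathcal N_E$. A variation $Z\in\mathcal N_\perp$ does not change $XX^\top$ to first order, so (3) gives the term $Z^\top c_\ell$ with $c_\ell\ge0$.

It remains to separate the other critical orbits. Consider

$$
\tilde u=\nu(u_\ell+X^\top c),\qquad\tilde b=\nu\big(b_\ell+X^\top(c'-c)\big),
$$

where $0<c<c'$ entrywise, $c'\in\ker X_\star^\top$, and $c'$ is small. These parameters form a nonempty open subset of $\mathbb R^N\times\ker X_\star^\top$. The new gates are antipodal at $X_\star$, and they converge in $C^1$ to $u_\ell,b_\ell$ as $c'\to0$.

Let $X$ represent another critical orbit. If $u_\ell(X)\ne-b_\ell(X)$, this persists for small parameters. Suppose instead that $u_\ell(X)=-b_\ell(X)$. Then $\operatorname{rank}X\ge2$, because at a rank-one configuration every gate equals its parent and hence equals $x_1$. If the new gates are antipodal at $X$, then

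$$
\big(u_\ell(X)+X^\top c\big)\wedge X^\top c'=0. \tag{12}
$$

Some $c'\in\ker X_\star^\top$ has $X^\top c'\ne0$. Otherwise the columns of $X$ would lie in the column space of $X_\star$, giving $LX=0$. Every convex combination of $XX^\top$ and $X_\star X_\star^\top$ would then be the Gram matrix of a critical point in dimension $N$, contradicting Lemma 3.

Since $\operatorname{rank}X\ge2$, equation (12) is therefore a nontrivial polynomial condition on $(c,c')$. There are finitely many critical orbits, so arbitrarily small parameters avoid all these conditions. $\square$

### B.3 The amplifier: proof of Lemma 5

The map $\Psi(w)=\nu(w-e/2)$ changes the angle $\theta$ between $w$ and $e$ to $\psi(\theta)=\arg(\mathrm e^{\mathrm i\theta}-1/2)$. We have

$$
\psi'(\theta)=\frac12+\frac{3}{2(5-4\cos\theta)}.
$$

Thus $\psi$ is increasing and strictly concave on $[0,\pi]$. It fixes both endpoints, with $\psi'(0)=2$ and $\psi'(\pi)=2/3$.

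By Koenigs' linearization theorem [12, §8], the limit $\Theta(s)=\lim_k\psi^k(2^{-k}s)$ is analytic and satisfies $\Theta'(0)=1$ and $\Theta(2s)=\psi(\Theta(s))$. It is an odd diffeomorphism onto $(-\pi,\pi)$. On $[0,\infty)$, it is concave as a limit of concave functions. The properties of $g$ follow from

$$
g(s)=\frac{\sin\Theta(s)}{\Theta(s)}\cdot\frac{\Theta(s)}s .
$$

For $s>0$, both factors are positive, the first has negative derivative, and the second is nonincreasing. Also, $\Psi(\sigma_e(z))=\sigma_e(2z)$ for $z\perp e$.

Near $X$, choose a smooth rotation field $Q$ with $Qe=-b$ and $Q(X)=I$, where $e=-b(X)$. Then

$$
w^\varepsilon=Q\,\Psi^T\big(\nu(Q^\top u-\kappa e)\big),
$$

where $\Psi^T$ is the $T$-th iterate. On compact sets avoiding $e$, these iterates converge in $C^1$ to the constant $-e$. This proves (a).

In case (b), put $\chi_\kappa=\sigma_e^{-1}(\nu(Q^\top u-\kappa e))$ near $X$, so that $w^\varepsilon=Q\sigma_e(2^T\chi_\kappa)$. At $X$, the derivative of $Q$ is skew-symmetric, which gives $D(Q^\top u)=Du+Db$. Hence $\chi_\kappa(X)=0$ and $D\chi_\kappa(X)=C/(1-\kappa)$. Since $2^T=(1-\kappa)/\varepsilon$, Taylor's formula gives (b), uniformly in $\kappa$. $\square$

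### B.4 All chain sets for $d\le N$

*Localization.* The signals $y_{\ell i}$ are fixed and $\|w_\ell^\varepsilon\|=1$, so $f_\varepsilon-f_0=O(\varepsilon)$ uniformly. By (R1), for small $\varepsilon$ every chain set lies in a small tubular neighborhood of a critical orbit $\mathcal O$ of $f_0$.

Use the tubular coordinates $\mathcal E_X(\zeta)$, with $X\in\mathcal O$ and $\zeta$ normal to $\mathcal O$. Let $\zeta_\pm$ be the components in the positive and negative eigenspaces of $\Lambda$. There are constants $\lambda,C_1>0$ such that, wherever $\zeta_\pm\ne0$,

$$
\pm\frac{d}{dt}\|\zeta_\pm\|\ge\lambda\|\zeta_\pm\|-C_1\big(\|\zeta\|^2+\varepsilon\big).
$$

For a complete trajectory in the tube, let $s=\sup_t\|\zeta(t)\|$. Boundedness in both time directions gives $s\le2C_1(s^2+\varepsilon)/\lambda$. If the tube is small, then $s\le4C_1\varepsilon/\lambda$. In the rescaled coordinate $\eta=\zeta/\varepsilon$, all chain sets therefore lie in a fixed compact subset of the normal bundle.

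*The limit.* By Lemma 5 and equivariance, the rescaled fields converge in $C^1$ on compact sets to

$$
\dot X=0,\qquad\dot\eta=\Lambda\eta+H_X(\eta). \tag{13}
$$

Here $H_X(\eta)$ is the normal component of the matrix with rows

$$
\sum_\ell y_{\ell i}\Big(X,\ \lim_{\varepsilon\to0}w_\ell^\varepsilon(\mathcal E_X(\varepsilon\eta))\Big)^{\!\top}.
$$

If $X_\star\notin\mathcal O$, Lemmas 4 and 5(a) show that $H_X$ does not depend on $\eta$. Then (13) is tame with the single piece $\eta=-\Lambda^{-1}H_X$. This piece is an orbit with the same stabilizers and unstable dimension as $\mathcal O$.

If $X_\star\in\mathcal O$, first use the exact expressions (5) and (7). The equation in the fiber over $X_\star$ is then (9). By Section 3.3 and (R2), every chain set consists of equilibria. These have $Z=0$, so they are fixed by the stabilizer of $X_\star$. Hence this system is tame, and its pieces are orbits with the same stabilizers as $\mathcal O$. Exactly one is attracting if $d=r$, and none is attracting if $d>r$.

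As the approximations in Lemmas 4 and 6 improve, (13) converges to this system in $C^1$ on compact sets. The terms $H_X$ remain uniformly bounded, because the maps $y_{\ell i}(X_\star,\cdot)$ converge uniformly on the unit sphere. Since $\Lambda$ is hyperbolic, all bounded complete trajectories lie in a fixed compact set. By Lemma 1(a), we can fix the approximations so that (13) has the same description for every $r\le d\le N$.

*Return to $f_\varepsilon$.* With these choices fixed, apply Lemma 1(a) to the rescaled fields as $\varepsilon\to0$. There are finitely many critical orbits and finitely many dimensions $d\le N$, so one $\varepsilon_0$ works for all of them. For $\varepsilon\le\varepsilon_0$, the field $f_\varepsilon$ is tame, with orbits as pieces.

The stabilizer of a configuration determines its rank. Each piece thus has the rank of a critical point of $f_0$, which is less than $N$. The single piece near $\mathcal C$ is $\mathcal C$ itself, since consensus points are equilibria. The only other attracting piece has rank $r$ and occurs exactly when $d=r$.

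### B.5 Higher dimensions and dependence on $\varepsilon$

*Dimensions $d>N$.* By (3), $f_\varepsilon$ induces a flow on the Gram matrices $XX^\top$, and this flow is the same for all $d\ge N$. A configuration is chain recurrent if and only if its Gram matrix is. Indeed, a closed pseudo-trajectory of Gram matrices lifts to a pseudo-trajectory from $X$ to some $XQ^\top$. Repeating it returns arbitrarily close to $X$, since the powers of $Q$ accumulate at $I$. Thus, for $d>N$, all chain sets lie in the orbits of the configurations found for $d=N$.

At such a configuration, of rank $k<N$, the variational equation splits into one part within the span of the rows and $d-k$ identical transverse parts. The tangent space of the orbit splits in the same way. At least one transverse part is already present for $d=N$. Adding further copies preserves normal hyperbolicity and does not change whether the orbit is attracting. So $f_\varepsilon$ is tame for every $d>N$, with $\mathcal C$ as its only attracting piece.

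*The basin of consensus.* Choose a superlevel set $U$ of $\phi$ that is a neighborhood of $\mathcal C$ and contains no other critical point. For small $\varepsilon$, it is forward invariant under $f_\varepsilon$ and meets no other piece. It therefore lies in the basin of $\mathcal C$. Almost every trajectory of $f_0$ enters the interior of $U$. Since $f_\varepsilon\to f_0$ uniformly, the trajectory of $f_\varepsilon$ from the same point also enters $U$ for small $\varepsilon$. Fatou's lemma gives $p_r(f_\varepsilon)\to1$.

*Continuity.* In (6), the limit $\kappa\uparrow1/2$ with depth $T$ agrees with $\kappa=0$ and depth $T+1$. On a compact interval of $\varepsilon$, prefix the shorter amplifiers with gates of coefficient zero, which copy their parents. This gives one circuit with coefficients continuous in $\varepsilon$, and Proposition 3 is proved. $\square$
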